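# What does smoothness cost? Sharp consistency rates for two-stage classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage classifier either predicts from features $x$, or pays a cost $c$ to acquire features $z$ and predicts from both. The two classifiers and the router can be trained jointly and consistently with a hinge loss, while the obvious cross-entropy analogue fails. We ask how smooth a consistent loss can be if, like cross-entropy, it is locally strongly convex in the second classifier's scores. We find that every additional derivative has a price. With $k$ derivatives, the best guarantee on the target excess risk at surrogate excess risk $\varepsilon$ has order exactly $\varepsilon^{1/k}$. For losses that are analytic in the scores, locally uniformly in the first-stage output, it has order exactly $1/\log(1/\varepsilon)$. Losses that are analytic in all outputs are never consistent. The negative results allow any output dimension, any link, and nonconvex dependence on the router. The optimal rates are attained by two ordinary cross-entropies plus a label-free term whose temperature is set by the router.

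## 1 Introduction

Systems that combine a cheap model with an expensive one must learn when the expensive model is worth calling. Regol et al. [2025] formalize this as two-stage classification, and show that a hinge surrogate trains both classifiers and the router consistently. They also show that substituting cross-entropy for the hinge in their formula destroys consistency. Both they and Liu et al. [2026], who extend the hinge construction to many models, identify the reliance on the hinge as a practical limitation.

The failure of one formula does not tell us whether smoothness is the obstacle. It is no obstacle in ordinary classification, or in learning to defer to a fixed expert. In both settings an analytic loss converts surrogate excess risk $\varepsilon$ into target excess risk $O(\sqrt\varepsilon)$.

Joint training is different because the router must assess a classifier that is itself being learned. The optimal decision depends on the expected maximum of the second-stage posterior, and this maximum has a kink wherever two classes tie. A smooth, strongly convex second-stage loss can only approximate the kink. Finer approximations have larger derivatives, so they must enter the loss with smaller weight. We determine exactly how this affects the rate of consistency.

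We make three contributions.

1. We construct consistent joint losses from two cross-entropies and a coupling term, with explicit excess risk bounds.
2. We prove matching lower bounds for every integer order of smoothness $k\ge2$ and every Gevrey class, including the analytic class.
3. We prove that no jointly analytic loss with a curved second stage is consistent, however it treats the router.

## 2 Related Work

Excess risk bounds for surrogate losses were developed systematically by Bartlett et al. [2006]. Frongillo and Waggoner [2021] show that consistent polyhedral losses have linear bounds, whereas locally smooth and strongly convex losses cannot beat $\sqrt\varepsilon$. Our lower bound for $k=2$ is the two-stage counterpart of theirs. Mao et al. [2024a] prove that the square root is the exact rate for broad families of smooth classification losses. Square-root bounds also hold for deferral to fixed experts with the softmax loss of Mozannar and Sontag [2020]; see Mao et al. [2024b]. In these results, derivatives beyond the second play no role. Cao et al. [2025] obtain linear bounds with smooth convex losses by giving up local strong convexity.

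For joint training, the closest results are the hinge bounds of Regol et al. [2025] and Liu et al. [2026], and the cross-entropy counterexample of Regol et al. [2025, Lemma 4.2]. Montreuil et al. [2026] prove that certain products of routing and advice losses are inconsistent. Nguyen et al. [2009] and Duchi et al. [2018] characterize the losses that rank quantizers as the zero-one loss does. These negative results concern prescribed ways of combining the decisions. We allow the first-stage output to change the shape of the second-stage loss, and our positive results depend on this freedom.

Several of our tools are borrowed. Smoothing a maximum by log-sum-exp or by noise is standard [Nesterov, 2005, Berthet et al., 2020]. Moment matching against the absolute value comes from nonsmooth functional estimation [Lepski et al., 1999, Cai and Low, 2011]. The last step of our analytic impossibility proof adapts the idea that generic linear perturbations of tame optimization problems have stable minimizers [Drusvyatskiy et al., 2016].

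## 3 The two-stage surrogate problem

Let $(X,Z,Y)$ be random, with $Y\in\{1,\dots,K\}$ and $K\ge2$. A two-stage classifier consists of $f_1(x)$, $f_2(x,z)$ and a router $r(x)\in\{0,1\}$. Its risk is

$$R_{01c}=\mathbb E\big[(1-r)\mathbb 1[f_1\ne Y]+r\,(\mathbb 1[f_2\ne Y]+c)\big].$$

We fix $0<c<1-1/K$, since otherwise a constant router is optimal. Write $\eta(x)$ and $\zeta(x,z)$ for the posterior vectors of $Y$. The optimal router defers when the net gain

$$\Gamma(x)=\mathbb E[\max_y\zeta_y(x,Z)\mid X=x]-\max_y\eta_y(x)-c$$

is positive [Regol et al., 2025]. Let $\mathcal W$ be the event that $r$ disagrees with the sign of a nonzero $\Gamma$. Put $\Delta_1=\max\eta-\eta_{f_1}$ and $\Delta_2=\max\zeta-\zeta_{f_2}$. Conditioning on $X$ gives

$$R_{01c}-R_{01c}^*=\mathbb E[|\Gamma|\mathbb 1_{\mathcal W}]+\mathbb E[(1-r)\Delta_1+r\Delta_2].\tag{1}$$

A general surrogate has a first-stage output $u(x)$ in a closed set $U\subset\mathbb R^{d_1}$, a second-stage output $v(x,z)\in\mathbb R^d$, and a loss $\ell(u,v,y)$. A measurable link computes $r$ and $f_1$ from $u$, and $f_2$ from $(u,v)$. The loss and link may depend on $K$ and $c$. Let $R_\ell$ be the expected loss and $R_\ell^*$ its infimum over measurable outputs. The best distribution-free excess risk bound is

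$$\Psi_\ell(\varepsilon)=\sup\{R_{01c}-R_{01c}^*:\ R_\ell-R_\ell^*\le\varepsilon\},$$

where the supremum is over distributions and measurable outputs.

We study losses that treat the second-stage scores as cross-entropy does.

**Definition 3.1.** A loss is *curved* if, up to an additive constant,

$$\ell(u,v,y)=a(u,y)+w(u)\,b(u,v,y),$$

where $a,w,b$ are continuous and nonnegative, and the following hold with $\bar b=\sum_y b(\cdot,\cdot,y)$.

1. Each $b(u,\cdot,y)$ is convex, and $\bar b(u,v)\to\infty$ as $|v|\to\infty$.
2. On each ball, $\bar b(u,\cdot)$ is strongly convex, uniformly for $u$ in compact sets.
3. For each $p_0>0$ there is a compact $U_0\subset U$ with the following property. If $X$ is constant, $Z$ takes finitely many values, and all $\zeta_y\ge p_0$, then $R_\ell$ has a minimizer with $u\in U_0$.

The last condition says that optimal first-stage outputs stay bounded when no label is nearly impossible. No convexity in $u$ is required. The factor $w$ may vanish, so the gated cross-entropy of Regol et al. [2025], with logits that sum to zero, is curved.

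**Definition 3.2.** A curved loss is:

- *$k$-smooth*, for an integer $k\ge2$, if the $v$-derivatives of $b$ up to order $k-1$ exist, and are bounded and Lipschitz in $v$ uniformly on compact subsets of $U\times\mathbb R^d$;
- *$\gamma$-Gevrey*, for $\gamma\ge1$, if on each such subset there is a $C$ with $|\partial_v^\nu b|\le C^{|\nu|+1}(|\nu|!)^\gamma$ for all multi-indices $\nu$;
- *jointly analytic*, if $U$ is semialgebraic and $a,w,b$ are real analytic on neighborhoods of their domains.

The case $\gamma=1$ is analyticity in $v$, locally uniformly in $u$.

### 3.1 The solution

**Theorem 3.3.** *For every $K\ge2$ and $0<c<1-1/K$, the optimal rates as $\varepsilon\to0$ are as follows.*

| Class of curved losses | Best possible order of $\Psi_\ell(\varepsilon)$ |
|---|---|
| $k$-smooth | $\varepsilon^{1/k}$ |
| $\gamma$-Gevrey | $(\log(1/\varepsilon))^{-\gamma}$ |
| Jointly analytic | No loss is consistent |

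*In each of the first two rows, one explicit loss attains the rate, and no loss in the class has a better rate under any link.*

In particular, a curved loss that is $k$-smooth for every $k$ can be consistent, but it satisfies no bound of the form $C\varepsilon^\beta$ with $\beta>0$. The theorem combines Lemma 4.1 with Theorems 4.2–4.4 below.

## 4 The proposed cross-entropy-based surrogate loss

We keep the outputs and link of Regol et al. [2025]. The scores $t(x),v(x,z)\in\mathbb R^K$ each sum to zero, and each classifier predicts its largest score. The router outputs $\tilde r(x)\in[0,1]$ and defers when $\tilde r\ge1/2$. Thus $u=(t,\tilde r)$. Set

$$p=\operatorname{softmax}(t),\quad q=\operatorname{softmax}(v),\quad s=\operatorname{sign}(2\tilde r-1),\quad \tau=(2\tilde r-1)^2,$$

with $\operatorname{sign}(0)=1$. The router therefore supplies a decision $s$ and a temperature $\tau$.

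Let $\xi_1,\dots,\xi_K$ be i.i.d., with mean zero and a Schwartz density, scaled so that $\mathbb E\max_i\xi_i=1$. Define

$$M_\tau(q)=\mathbb E\max_i(q_i+\tau\xi_i).$$

Let $L_0$ satisfy $|\partial_i\partial_jM_\tau|\le L_0/\tau$, and put $\lambda=1/(2L_0+2)$. Centered Gumbel noise gives

$$M_\tau(q)=\frac{\tau}{\log K}\log\sum_iK^{q_i/\tau},\qquad \lambda=\frac{2}{4+\log K}.$$

Take a continuous nondecreasing weight $\omega$ on $[0,1]$ with $0<\omega(\tau)\le\tau$ for $\tau>0$. Our loss is

$$\ell_\omega=-\log p_y-\log q_y+\lambda\,\omega(\tau)\Big[2\tau+s\big(c+M_\tau(p)-M_\tau(q)\big)\Big].\tag{2}$$

When $p$ and $q$ are the posteriors, the bracket has expectation $2\tau-s\Gamma$, up to an error of at most $\tau$. The router can lower the risk only by choosing the correct sign and a temperature below $|\Gamma|$. The weight $\omega$ suppresses the large derivatives that occur at low temperatures.

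**Lemma 4.1.** *The loss $\ell_\omega$ is curved. For fixed $\tilde r$, its Hessian in $(t,v)$ lies between $1/2$ and $3/2$ times that of the two cross-entropies. Moreover:*

*(a) With Gumbel noise and $\omega(\tau)=\tau^{k-1}$, it is $k$-smooth. It also has locally Lipschitz derivatives of order $k-1$ jointly in $(t,v,\tilde r)$.*

*(b) With a noise density whose Fourier transform has compact support, and $\omega(\tau)=\tau\exp(-\tau^{-1/\gamma})$, it is $\gamma$-Gevrey. It is also $C^\infty$ jointly in $(t,v,\tilde r)$.*

**Theorem 4.2.** *For every $\varepsilon\ge0$,*

$$\Psi_{\ell_\omega}(\varepsilon)\le\sqrt{3\varepsilon}+\inf_{0<\tau\le1}\left\{6\tau+\frac{2\varepsilon}{\lambda\,\omega(\tau)}\right\}.\tag{3}$$

*In particular, $\ell_\omega$ is consistent.*

Appendices A.1 and A.2 contain the proofs. In case (a), taking $\tau=(\varepsilon/\lambda)^{1/k}$ gives

$$\Psi_{\ell_\omega}(\varepsilon)\le\sqrt{3\varepsilon}+8(\varepsilon/\lambda)^{1/k}\qquad(0<\varepsilon\le\lambda).$$

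In case (b), taking $\tau=(\tfrac12\log(1/\varepsilon))^{-\gamma}$ gives $\omega(\tau)=\tau\sqrt\varepsilon$, and so $\Psi_{\ell_\omega}(\varepsilon)=O((\log(1/\varepsilon))^{-\gamma})$.

### 4.1 Matching lower bounds

**Theorem 4.3.** *Let $\ell$ be a curved loss with any link. If it is $k$-smooth, then $\Psi_\ell(\varepsilon)=\Omega(\varepsilon^{1/k})$. If it is $\gamma$-Gevrey, then $\Psi_\ell(\varepsilon)=\Omega((\log(1/\varepsilon))^{-\gamma})$. Both bounds already hold when $X$ is constant and $Z$ takes finitely many values.*

To see the mechanism, let $K=2$ and write the second-stage posterior as $(\frac12+\theta,\frac12-\theta)$. In one problem, $\theta=\pm h$ with equal probabilities. In another, $\theta=-2h,0,2h$ with probabilities $\frac18,\frac34,\frac18$. The gains from observing $Z$ differ by $h/2$. However, the first three moments agree, so a 4-smooth loss distinguishes the problems only at order $h^4$. Appendices A.3 and A.4 extend this comparison to all orders and place the two gains on opposite sides of $c$.

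### 4.2 Jointly analytic version

The optimal 1-Gevrey loss is analytic in the scores, but not in the router at $\tilde r=1/2$. Some such failure of analyticity is unavoidable.

**Theorem 4.4.** *For every jointly analytic curved loss and every link, there is a distribution with constant $X$ and finitely valued $Z$ on which an exact minimizer of $R_\ell$ has $R_{01c}>R_{01c}^*$.*

Appendix A.5 gives the proof. The theorem includes the gated cross-entropy of Regol et al. [2025]. It also shows that auxiliary outputs, analytic correction terms and new links cannot repair that loss while keeping it curved.

## 5 Conclusion and Limitations

Consistent joint training does not require a hinge: a label-free correction to two cross-entropies suffices. Among curved losses, however, the order of smoothness determines the best rate of consistency, and joint analyticity rules out consistency altogether.

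**Limitations.** The lower bounds concern worst-case excess risk transfer for a single joint objective. They are not sample complexity bounds, and they do not apply when the second classifier is trained first and then frozen. They also need curvature, which the hinge lacks. Our loss trains both classifiers on all inputs, so it does not encourage specialization as a gated loss does. We have not evaluated it empirically.

## A Appendix

### A.1 Proof of the regularity of the proposed loss (Lemma 4.1)

**The smoothed maximum.** The function $M_\tau$ is symmetric and 1-Lipschitz for $\|\cdot\|_\infty$. For $\tau>0$ its gradient is a probability vector. Jensen's inequality and subadditivity of the maximum give

$$0\le M_\tau(q)-\max_iq_i\le\tau.\tag{4}$$

Write $M_\tau=\max*\,\phi_\tau$, where $\phi_\tau$ is the density of $-\tau\xi$. For $|\nu|\ge1$, put one derivative on the maximum, whose partial derivatives are bounded by 1, and put the rest on $\phi_\tau$. Applying $\tau\partial_\tau$ to $\phi_\tau$ gives another Schwartz kernel at scale $\tau$. Hence, for bounded $q$, $0<\tau\le1$ and every $j\ge0$,

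$$(\tau\partial_\tau)^j\partial_q^\nu M_\tau=O\big(\tau^{1-\max(|\nu|,1)}\big).\tag{5}$$

The case $\nu=0$ follows directly from the convolution formula. In particular, $L_0$ exists. For Gumbel noise the Hessian is $(\log K)/\tau$ times the covariance matrix of a random basis vector, so $L_0=(\log K)/4$ is valid.

**Curvature.** Move $v$ in a direction $e$, and let $\bar e=\sum_i q_ie_i$ and $S=\sum_iq_i(e_i-\bar e)^2$. The second derivative of $-\log q_y$ is $S$. Also,

$$q_i'=q_i(e_i-\bar e),\qquad q_i''=q_i\big((e_i-\bar e)^2-S\big).$$

Thus $\|q'\|_1^2\le S$ and $\|q''\|_\infty\le S$. The second derivative of $\lambda\omega(\tau)M_\tau(q)$ therefore has absolute value at most

$$\lambda\omega(\tau)(L_0/\tau+1)S\le S/2.$$

The same holds for $t$, and there are no mixed terms between $t$ and $v$. This proves the Hessian comparison.

The coupling term is continuous and bounded. Take $a=0$, $w=1$ and $b=\ell_\omega+\text{const}$. Cross-entropy has a positive definite Hessian on the sum-zero hyperplane, and its sum over labels tends to infinity there. This gives conditions 1 and 2 of Definition 3.1, and also the existence of a minimizer in condition 3. Comparing that minimizer with $t=v=0$, $\tilde r=1/2$ bounds $p_0\sum_y(-\log p_y)$ by a constant. This confines $t$ to a compact set and proves condition 3.

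**Part (a).** Put $\rho=2\tilde r-1$, so that $\rho\partial_\rho=2\tau\partial_\tau$. By (5), for $\rho\ne0$,

$$\partial_\rho^j\partial_q^\nu\big[s\rho^{2k-2}M_{\rho^2}(q)\big]=O\big(|\rho|^{2k-2\max(|\nu|,1)-j}\big).$$

The exponent is nonnegative when $|\nu|+j\le k$, and positive when $|\nu|+j\le k-1$. Derivatives up to order $k-1$ therefore extend by zero across $\rho=0$ and are Lipschitz. The term in $p$ and the term $cs\rho^{2k-2}$ obey the same estimate, while $2\tau\omega(\tau)=2\rho^{2k}$ is a polynomial. Composing with softmax proves (a).

**Part (b).** A suitable density is a normalized and rescaled $\hat\chi^2$, where $\chi\ne0$ is real, even, smooth and compactly supported. By Bernstein's inequality for band-limited functions, its $j$th derivative has $L^1$ norm at most $A^j$, for some $A\ge1$. For $n=|\nu|\ge1$, the convolution formula now gives

$$\omega(\tau)|\partial^\nu M_\tau|\le A^n\tau^{-n}e^{-\tau^{-1/\gamma}}\le A^n(\gamma^nn!)^\gamma.$$

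The last step uses $x^ne^{-x/\gamma}\le\gamma^nn!$ with $x=\tau^{-1/\gamma}$. This is a Gevrey bound uniform in $\tau$, and composition with the analytic softmax map preserves such bounds on compact sets. Finally, every derivative of $\omega(\rho^2)$ vanishes faster than any power of $\rho$, so (5) gives joint $C^\infty$ smoothness. ∎

### A.2 Proof of consistency (Theorem 4.2)

Fix outputs with surrogate excess risk at most $\varepsilon$. We bound each term of (1) by constructing measurable outputs with lower surrogate risk.

**Classification.** Fix $\tilde r$. The part of the conditional risk that depends on $v$ is $\Phi(v)-\zeta\cdot v$, where

$$\Phi(v)=\log\sum_ie^{v_i}-s\lambda\omega(\tau)M_\tau(\operatorname{softmax}v)$$

is symmetric and convex. Suppose $\Delta_2>0$. Let $j$ be the predicted class and $i$ a most probable class.

Replace $v_i$ and $v_j$ by their average. By symmetry and convexity, this does not increase $\Phi$. Since $v_j\ge v_i$, it does not decrease $\zeta\cdot v$. At the new point, the derivative of $\Phi$ along $e_i-e_j$ is zero by symmetry. Its second derivative along this line is at most $3/2$, by Lemma 4.1. Adding $\frac23\Delta_2(e_i-e_j)$ therefore lowers the risk by at least $\Delta_2^2/3$.

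The same modification can be made simultaneously to $t$. Hence $\mathbb E\Delta_1^2+\mathbb E\Delta_2^2\le3\varepsilon$, and Cauchy–Schwarz gives

$$\mathbb E[(1-r)\Delta_1+r\Delta_2]\le\sqrt{3\varepsilon}.\tag{6}$$

**Routing.** Condition on $X=x$ and subtract the posterior entropies, which do not depend on the outputs. What remains is

$$Q=\mathrm{KL}(\eta\|p)+\mathbb E\,\mathrm{KL}(\zeta\|q)+\lambda\omega(\tau)\big[2\tau+s(c+M_\tau(p)-\mathbb EM_\tau(q))\big].$$

Let $\delta_1=\|p-\eta\|_\infty$ and $\delta_2=\mathbb E\|q-\zeta\|_\infty$. By (4),

$$|c+M_\tau(p)-\mathbb EM_\tau(q)+\Gamma|\le\tau+\delta_1+\delta_2.\tag{7}$$

On $\mathcal W$ we have $s\Gamma<0$. Pinsker's and Jensen's inequalities then give

$$Q\ge2\delta_1^2+2\delta_2^2+\lambda\omega(\tau)(\tau-\delta_1-\delta_2)\ge\lambda\omega(\tau)\tau-\frac{\lambda^2\omega(\tau)^2}{4}\ge0.$$

Compare this with $p=\eta$, $q=\zeta$, $s=\operatorname{sign}\Gamma$ and $\tau=|\Gamma|/6$. By (7), this choice has

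$$Q\le\lambda\omega(\tau)(3\tau-|\Gamma|)=-\frac\lambda2|\Gamma|\,\omega(|\Gamma|/6).$$

If a posterior has zero entries, mix it with a vanishing multiple of the uniform distribution. Finite scores then approach this value uniformly in $x$. Making the replacement on $\mathcal W$ shows that

$$\mathbb E\big[|\Gamma|\,\omega(|\Gamma|/6)\mathbb 1_{\mathcal W}\big]\le2\varepsilon/\lambda.$$

For any fixed $\tau\in(0,1]$, split according to whether $|\Gamma|\le6\tau$. Since $\omega$ is nondecreasing,

$$\mathbb E[|\Gamma|\mathbb 1_{\mathcal W}]\le6\tau+\frac{2\varepsilon}{\lambda\omega(\tau)}.$$

Together with (1) and (6), this proves (3). ∎

### A.3 A family of distributions

Both negative results use the same family. Put

$$I=\left[-\tfrac1{2K},\tfrac1{2K}\right],\qquad \zeta(\theta)=\tfrac1K\mathbf 1+\theta(e_1-e_2),$$

so that $\max\zeta(\theta)=1/K+|\theta|$. Fix $\alpha\in(0,c)$ with $(1-\alpha)(1-1/K)>c$.

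Let $\pi$ be a finitely supported, mean-zero probability measure on $I$, and let $\iota\in[0,1/(2K)]$. Set

$$\beta=\frac{c-\alpha\iota}{(1-\alpha)(1-1/K)}.$$

Define $\mathcal D_{\pi,\iota}$ as follows. The input $X$ is constant. With probability $\alpha$, set $Z=\zeta(\theta)$ with $\theta\sim\pi$. Otherwise set $Z=(1-\beta)\mathbf 1/K+\beta e_i$, with $i$ uniform. Draw $Y$ from the probability vector $Z$. Then $\eta$ is uniform and

$$\Gamma=\alpha\left(\int|\theta|\,d\pi-\iota\right).\tag{8}$$

The number $\beta$ is positive and bounded away from 1, so all posterior entries have a common positive lower bound. By Definition 3.1, one compact set $U_0$ contains an optimal first-stage output for every member of the family.

Let $G(u,\zeta)=\min_v\sum_y\zeta_y\ell(u,v,y)$. The minimum is attained when all $\zeta_y>0$. After optimizing the second stage, the surrogate risk under $\mathcal D_{\pi,\iota}$ is

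$$\alpha\int G(u,\zeta(\theta))\,d\pi(\theta)+F_\iota(u),\tag{9}$$

where $F_\iota$ is the contribution of the other $K$ posteriors and does not depend on $\pi$.

### A.4 Proof of the lower bounds (Theorem 4.3)

#### A.4.1 The optimized second-stage risk is nearly polynomial

**Lemma A.1.** *For a $k$-smooth loss, let $n=k$ and $\Lambda=1$. For a $\gamma$-Gevrey loss, let $n\ge3$ and $\Lambda=C_0n^{\gamma-1}$, with $C_0\ge1$ a sufficiently large constant. There are constants $C\ge2K$ and $C_1$, independent of $n$, with the following property. For every $u\in U_0$ and $0<h\le1/(C\Lambda)$, some polynomial $P$ of degree less than $n$ satisfies*

$$\sup_{|\theta|\le h}|G(u,\zeta(\theta))-P(\theta)|\le C_1(C\Lambda h)^n.$$

*Proof.* The contribution of $a$ is affine in $\theta$, and $w$ is bounded on $U_0$. It therefore suffices to approximate $\min_v f_\theta(v)$, where

$$f_\theta=A+\theta B,\qquad A=\bar b(u,\cdot)/K,\qquad B=b(u,\cdot,1)-b(u,\cdot,2).$$

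The minimizers of $A$ are bounded over $u\in U_0$. Indeed, for each $u$ there is a sphere on which $A>A(0)$. This inequality persists for nearby $u$, and convexity keeps their minimizers inside the sphere. Compactness gives a common bound.

Translate the minimizer of $A$ to zero. Since $f_\theta-\bar b(u,\cdot)/(2K)$ is convex for $\theta\in I$, there is a uniform $\kappa>0$ such that $f_\theta$ is $\kappa$-strongly convex on the unit ball.

Let $A_n,B_n$ be the Taylor polynomials of degree $n-1$ at zero. For a uniform constant $L$, we have $|\nabla B(0)|\le L$ and

$$\|D^jA(0)\|,\ \|D^jB(0)\|\le L\,j!\,\Lambda^{j-2}\quad(2\le j<n),$$

$$|A-A_n|,\ |B-B_n|\le L\Lambda^{n-2}|v|^n\quad(|v|\le1).\tag{10}$$

The norms here are those of the complex multilinear extensions. In the Gevrey case, these estimates follow from Definition 3.2 and $j!\le2n^{j-2}$ for $2\le j\le n$. Changing norms costs only a factor exponential in $j$, which is absorbed in $L$ and $C_0$.

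On the unit ball,

$$f_\theta(v)\ge f_\theta(0)-L|\theta||v|+\kappa|v|^2/2.$$

When $2L|\theta|<\kappa$, convexity therefore places the global minimizer in $|v|\le2L|\theta|/\kappa$. The minimum differs from the affine function $f_\theta(0)$ by at most $L^2\theta^2/(2\kappa)$. This settles $n=2$.

For $n\ge3$, put $\tilde f_\theta=A_n+\theta B_n$ and $H=\nabla^2A(0)\succeq\kappa\,\mathrm{Id}$. Choose $c_1\in(0,1/2]$ with

$$L\sum_{j\ge3}j(j-1)c_1^{j-2}\le\kappa/4,$$

and set

$$r_0=\frac{c_1}{\Lambda},\qquad\theta_0=\frac{\kappa r_0}{4(2L+\kappa)}.$$

For complex $|z|\le r_0$ and $|\theta|\le\theta_0$, these choices give $\|\nabla^2\tilde f_\theta(z)-H\|\le\kappa/2$. The map $z\mapsto z-H^{-1}\nabla\tilde f_\theta(z)$ is thus $1/2$-Lipschitz on this ball. It moves zero by at most $L|\theta|/\kappa\le r_0/4$, so it maps the ball into itself.

Its fixed point $z_\theta$ satisfies $|z_\theta|\le2L|\theta|/\kappa$. The fixed point is a uniform limit of iterates that are polynomials in $\theta$, so it is holomorphic in $\theta$. For real $\theta$ it is real, and it minimizes $\tilde f_\theta$ on the real ball, where that function is convex.

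The holomorphic function $\tilde f_\theta(z_\theta)-\tilde f_\theta(0)$ has modulus at most

$$L\theta_0r_0+2L\sum_{j\ge2}\Lambda^{j-2}r_0^j\le2L.$$

For $h\le\theta_0/2$, Cauchy's estimates show that its Taylor polynomial of degree $n-1$ has error at most $4L(h/\theta_0)^n$ on $[-h,h]$. The subtracted term $\tilde f_\theta(0)$ is affine in $\theta$.

Finally, both $z_\theta$ and the minimizer of $f_\theta$ lie in the ball of radius $2Lh/\kappa\le r_0$. By (10),

$$\big|\min f_\theta-\tilde f_\theta(z_\theta)\big|\le2L\Lambda^{n-2}(2Lh/\kappa)^n.$$

Since $1/\theta_0$ is a constant multiple of $\Lambda$, adding the two errors proves the lemma. ∎

#### A.4.2 Matching moments

Let $E_n$ be the error of best uniform approximation to $|\theta|$ on $[-1,1]$ by polynomials of degree less than $n$. By Bernstein [1914], there is a constant $\beta_0>0$ such that $E_n\ge\beta_0/n$ for all $n\ge2$.

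The dual form of Chebyshev's alternation theorem gives a finitely supported signed measure $\sigma$, of total variation 1, that annihilates these polynomials and has $\int|\theta|\,d\sigma=E_n$. Its positive and negative parts each have mass $1/2$. Double them, symmetrize them, and rescale them to $[-h,h]$. We obtain mean-zero probability measures $\pi_\pm$ with equal moments of all orders below $n$, and

$$\int|\theta|\,d\pi_+-\int|\theta|\,d\pi_-\ge2\beta_0h/n.$$

Let $\iota$ be the average of these two integrals. By (8), the net gains under $\mathcal D_{\pi_\pm,\iota}$ have opposite signs, and magnitude at least $\alpha\beta_0h/n$. By Lemma A.1, the two risks (9) differ by at most $2C_1(C\Lambda h)^n$ throughout $U_0$.

Choose $u_+\in U_0$ optimal for the first distribution, and complete it with optimal second-stage outputs. Its surrogate excess risk is at most $4C_1(C\Lambda h)^n$ under both distributions. Its routing decision is wrong under one of them. By (1),

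$$\Psi_\ell\big(4C_1(C\Lambda h)^n\big)\ge\alpha\beta_0h/n.\tag{11}$$

For a $k$-smooth loss, take $n=k$ and $h=C^{-1}(\varepsilon/(4C_1))^{1/k}$. For a Gevrey loss, take $n=\lceil\log(4C_1/\varepsilon)\rceil$ and $h=1/(eC\Lambda)$, which makes the right side of (11) a constant multiple of $n^{-\gamma}$. Both choices are admissible for small $\varepsilon$, and $\Psi_\ell$ is nondecreasing. This proves the theorem. ∎

### A.5 Proof of the failure of jointly analytic losses (Theorem 4.4)

We construct two distributions with opposite optimal routing decisions and a common optimal first-stage output. We use two standard facts.

- The ring of real-analytic germs at a point is Noetherian and local. If $\mathfrak m$ is its maximal ideal, Krull's intersection theorem gives $\bigcap_j(J+\mathfrak m^j)=J$ for every ideal $J$.
- Functions that are locally restrictions of analytic functions to a compact semialgebraic set are definable in the o-minimal structure $\mathbb R_{\rm an}$. Images, minima, derivatives and compositions preserve definability. For each finite $j$, a definable function on an open set is $C^j$ on a dense open subset [van den Dries and Miller, 1996].

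Enlarge $U_0$ to the intersection of $U$ with a closed ball. For $u\in U_0$ and a positive posterior $\zeta$, the minimizer of $\sum_y\zeta_yb(u,\cdot,y)$ is a nondegenerate critical point. The analytic implicit function theorem extends this critical point uniquely near $(u,\zeta)$, and so extends $G$ analytically. In particular, each Taylor coefficient of $G(\cdot,\zeta(\theta))$ at $u$ is analytic in $\theta\in I$.

#### A.5.1 Perturbations that preserve the gain control one that changes it

Let $\Sigma$ be the space of finitely supported signed measures on $I$ that annihilate $1$ and $\theta$. Let $\Sigma_0$ be the subspace that also annihilates $|\theta|$. Put

$$H_\sigma(u)=\int G(u,\zeta(\theta))\,d\sigma(\theta),$$

and fix $\sigma_*\in\Sigma$ with $\int|\theta|\,d\sigma_*=1$.

**Lemma A.2.** *There are $\sigma_1,\dots,\sigma_N\in\Sigma_0$ such that, with $H=(H_{\sigma_1},\dots,H_{\sigma_N})$, we have $H_{\sigma_*}=\psi\circ H$ on $U_0$ for a Lipschitz function $\psi$ on $H(U_0)$.*

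*Proof.* Fix $(u,u')\in U_0^2$. Write $\Delta H_\sigma$ for the germ at this point of $(u_1,u_2)\mapsto H_\sigma(u_1)-H_\sigma(u_2)$. Let $J$ be the ideal generated by these germs for $\sigma\in\Sigma_0$.

Fix $j$. Consider $1$, $\theta$, and the Taylor coefficients of $G(\cdot,\zeta(\theta))$ of order below $j$, at both $u$ and $u'$. These are finitely many analytic functions of $\theta$, so their span does not contain $|\theta|$. Point evaluations span the dual of any finite-dimensional space of functions. Hence some $\sigma\in\Sigma$ annihilates all of them and has $\int|\theta|\,d\sigma=1$.

Then $\Delta H_\sigma\in\mathfrak m^j$ and $\sigma_*-\sigma\in\Sigma_0$, so $\Delta H_{\sigma_*}\in J+\mathfrak m^j$. Since $j$ was arbitrary, Krull's theorem gives $\Delta H_{\sigma_*}\in J$.

Near $(u,u')$, the function $\Delta H_{\sigma_*}$ is therefore a finite combination of functions $\Delta H_{\sigma_i}$, with $\sigma_i\in\Sigma_0$ and bounded coefficients. Cover $U_0^2$ by finitely many such neighborhoods and collect the measures that occur. This gives

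$$|H_{\sigma_*}(u)-H_{\sigma_*}(u')|\le C|H(u)-H(u')|\qquad(u,u'\in U_0),$$

which proves the lemma. ∎

#### A.5.2 A minimizer persists across the routing boundary

Choose a symmetric, finitely supported probability measure $\pi_0$ on $I$ that charges every point in the supports of $\sigma_*,\sigma_1,\dots,\sigma_N$. Let $\iota=\int|\theta|\,d\pi_0$. For $(m,\delta)$ in a neighborhood of zero in $\mathbb R^N\times\mathbb R$,

$$\pi=\pi_0+\sum_im_i\sigma_i+\delta\sigma_*$$

is a mean-zero probability measure. By (8), its net gain is $\alpha\delta$. Its risk (9), divided by $\alpha$, has the form

$$F(u)+m\cdot H(u)+\delta\,\psi(H(u)),\tag{12}$$

where $F$ is continuous and definable.

Define the concave function

$$V(m)=\min_{u\in U_0}\{F(u)+m\cdot H(u)\}.$$

Both $V$ and $\psi$ are definable. Wherever $V$ is differentiable, $P(m):=\nabla V(m)$ equals $H(u)$ for every minimizer $u$. We can therefore find a nonempty open set of admissible $m$ on which $P$ and $\psi\circ P$ are $C^2$ and $P$ has constant rank. Pick $m_0$ in this set and a corresponding minimizer $u_0$. Write $P_0=P(m_0)=H(u_0)$.

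By the constant rank theorem, $P$ maps a neighborhood of $m_0$ onto a $C^2$ submanifold and has a local $C^2$ right inverse there. So $\psi$ is $C^2$ on this submanifold. Taylor's theorem gives a vector $m_1$ and a closed ball $\mathcal B$, of radius $\varrho>0$ about $m_0$, such that the Lipschitz function

$$D(x)=\psi(x)-\psi(P_0)-m_1\cdot(x-P_0)$$

satisfies

$$|D(P(m))|\le C|P(m)-P_0|^2\qquad(m\in\mathcal B).\tag{13}$$

Let $E(u)=F(u)+m_0\cdot H(u)-V(m_0)\ge0$. We claim that

$$|D(H(u))|\le C'E(u)\qquad(u\in U_0).\tag{14}$$

Fix $u$, put $x=H(u)$, and let $m$ maximize $V(m)-m\cdot x$ over $\mathcal B$. At this point the gradient $P(m)-x$ is either zero or an outward normal to $\mathcal B$. In both cases,

$$(m-m_0)\cdot(P(m)-x)=\varrho|P(m)-x|.$$

Since $F(u)+m\cdot x\ge V(m)$, it follows that

$$E(u)\ge T+\varrho|P(m)-x|,\qquad T:=V(m)+(m_0-m)\cdot P(m)-V(m_0).$$

Let $L>0$ be a Lipschitz constant for $P$ on $\mathcal B$. For $m'\in\mathcal B$, concavity and Taylor's theorem give

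$$V(m)+(m'-m)\cdot P(m)\ge V(m')\ge V(m_0)+(m'-m_0)\cdot P_0-\tfrac L2|m'-m_0|^2.$$

The point $m'=m_0+(P_0-P(m))/L$ lies in $\mathcal B$. Substituting it yields $T\ge|P(m)-P_0|^2/(2L)$. Hence

$$E(u)\ge\frac{|P(m)-P_0|^2}{2L}+\varrho|P(m)-x|.$$

On the other hand, (13) gives

$$|D(x)|\le C|P(m)-P_0|^2+\operatorname{Lip}(D)\,|P(m)-x|.$$

These two inequalities prove (14).

Now take $m=m_0-\delta m_1$ in (12). The value at $u$ minus the value at $u_0$ equals $E(u)+\delta D(H(u))$. By (14), this is nonnegative for all $u\in U_0$ whenever $|\delta|$ is small enough. Since $U_0$ contains a global minimizer, $u_0$ is globally optimal for both a positive and a negative value of $\delta$.

The corresponding net gains $\alpha\delta$ have opposite signs, and the link assigns a single routing decision to $u_0$. Under one of the two distributions, $u_0$ together with optimal second-stage outputs is therefore an exact surrogate minimizer with target excess risk at least $\alpha|\delta|>0$. ∎
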